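# A Little Patience: Trading Demonstrations for Experience with Emergency Stops

Claude

*Autonomous unpublished manuscript*

## Abstract

An emergency stop (e-stop) learned from demonstrations confines a reinforcement learner to states that an expert was seen to visit. The states that the demonstrations missed leave a sub-optimality gap. We ask how much of this gap the learner can close with its own experience. Suppose an expert visits at most $k$ states of an arbitrarily large stochastic MDP with $A$ actions. With $n$ state-only demonstrations and $K$ episodes, we show that the minimax regret per step is

$$(1+o(1))\,\frac{k}{e\,n\,\log_A(K/n)}$$

over an explicit range of parameters. Here $e$ is Euler's number, and the constant is sharp. In particular, $k^{1+\delta}$ episodes can reduce the number of demonstrations needed to order $k/\log k$. The optimal learner uses ordinary e-stops whose support set grows during training.

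## 1 Introduction

We study how far a learner's own roll-outs can substitute for expert roll-outs in deciding which states are worth exploring. Ainsworth, Barnes and Srinivasa [1] build a *support set* from state-only demonstrations and end each training episode when it leaves that set. Learning then scales with the support set rather than the state space. The price is a gap that further training inside the set cannot remove. They close by suggesting that the set could be enlarged over time.

It is not clear that enlargement helps in the worst case. The demonstrations do not say which unseen states the expert uses. Under stochastic dynamics, arbitrarily many states may lie one step from the support set, so even adding its neighbors can be unaffordable.

Our starting point is a *patient* e-stop, which fires only when a trajectory passes through $d$ distinct undemonstrated states without returning to a demonstrated one. An expert with few states rarely sets it off. We show that a learner can match the expert on almost all remaining trajectories with a number of episodes proportional to $(n+k)A^d$, however widely the dynamics branch. No other use of the same budget does better to first order.

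The paper is organized around the following contributions.

- Section 4 states the minimax trade-off between demonstrations and episodes and introduces patient e-stops.
- Section 5 gives an algorithm that grows the support set. Its analysis rests on an inequality comparing an arbitrary policy with a random stationary one.
- Section 6 gives a matching lower bound for all learners, including those that see the expert's actions.
- Section 7 treats variations. With action labels and a large action space, the trade-off becomes a staircase.

All proofs are in the appendix.

## 2 Related Work

The guarantee for learned e-stops in [1] requires $n\gtrsim|\mathcal S|^2/\epsilon^2$ demonstrations. Cohen, Mansour and Moshkovitz [5] study sets of $k$ states that a policy leaves with probability at most $\xi$. They show that if such a set exists, the union of $n$ sampled trajectories is left with probability $\xi+\tilde O(k/n)$. This gives the best earlier bound we know for our problem. Rajaraman et al. [12] obtain rates proportional to $|\mathcal S|/n$ for tabular imitation by missing-mass arguments. Our hard instances combine their rare-state construction with standard combination locks. We show that interaction improves on $k/n$ by an unbounded factor, and we identify that factor.

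Logarithmic gains from extra samples are known when a model may offer several responses. Chen et al. [3] prove a coverage bound for maximum likelihood with a term that shrinks as $1/\log N$ under best-of-$N$ sampling. Chakraborty and Ma [2] prove matching bounds with a similar factor for learning from demonstrations with multiple responses. Both observe the demonstrator's responses. We see no actions and must learn to control unknown stochastic dynamics. Sun et al. [15] and Song, Bagnell and Singh [13] do use state-only data with interaction, but rely on given function classes to handle large state spaces.

Our algorithm borrows several ideas. Returning to a known state and exploring from it is the principle of Go-Explore [6]. Sets of known states are grown in autonomous exploration [10, 16] and state-free RL [4], where the cost depends on the number of suitably reachable states. Random actions reproduce $d$ *steps* of a policy at cost $A^d$ [8], and Jia et al. [7] combine such importance sampling with the identification of reachable states. We need to pay per *distinct state* instead. Stationary policies were used for exploration in horizon-free RL [9, 17], with comparison factors depending on $|\mathcal S|$. Our subroutine is a form of delayed, or stage-based, Q-learning [14, 18].

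## 3 Problem setup

Let $M=\langle\mathcal S,\mathcal A,P,R,H,s_0\rangle$ be an episodic MDP with $A=|\mathcal A|\ge2$ and $R(s,a,s')\in[0,1]$. The state space is finite but may be arbitrarily large. The start state $s_0$ is fixed; a random start can be simulated by one extra reward-free step. An episode has $H$ actions, taken at the states $\tau=(s_0,\dots,s_{H-1})$. Policies may be randomized and history-dependent, and $J(\pi)\in[0,H]$ is the expected return. Logarithms without a base are natural.

The learner does not know $P$ or $R$. It receives the state sequences $D$ of $n$ independent roll-outs of an expert $\pi_e$, which need not be optimal. It then plays $K$ episodes, observing transitions and rewards.

Let $\hat{\mathcal S}$ be the set of states in $D$. Let $h(s)$ be the probability that an expert trajectory visits $s$, and $\hat h(s)$ the fraction of demonstrations that do. Let $\hat\rho$ be the empirical distribution of the $nH$ entries of $D$.

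For a support set $G\ni s_0$, the *e-stop MDP* ends the episode on arrival outside $G$. Its value $J_G$ satisfies

$$J(\pi)\ \ge\ J_G(\pi)\ \ge\ J(\pi)-H\Pr\nolimits_\pi(\tau\not\subseteq G).\tag{1}$$

We call the expert **$(k,\xi)$-confined** if some set $C$ with $|C|\le k$ has $\Pr_{\pi_e}(\tau\not\subseteq C)\le\xi$. This is the notion studied in [5]. The learner is not given $C$. Define

$$\mathrm{Gap}=\inf\sup\frac{\mathbb E[J(\pi_e)-J(\hat\pi)]}{H},\qquad \mathrm{Reg}=\inf\sup\frac{KJ(\pi_e)-\mathbb E[\text{total reward}]}{KH},$$

where $\hat\pi$ is the policy output after at most $K$ episodes. The infimum is over learners. The supremum is over all MDPs with the given $A,H$ and all $(k,\xi)$-confined experts.

## 4 Trading demonstrations for experience

### 4.1 The demonstration and interaction trade-off

**Theorem 4.1.** *Consider a sequence of parameters $(A,H,k,\xi,n,K)$ and put $\lambda=\log_A(K/n)$. Suppose that*

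1. *$\lambda\to\infty$ and $\lambda=o(\min\{H,k\})$;*
2. *$k\le(1-\xi)n\lambda$;*
3. *$\max\{H,\ n/k,\ \log n\}\le(K/n)^{o(1)}$.*

*Then both $\mathrm{Gap}$ and $\mathrm{Reg}$ equal*

$$(1+o(1))\left(\xi+\frac{k}{e\,n\,\log_A(K/n)}\right).$$

The first condition says that the budget allows a deep search, but not an exhaustive one. The second keeps the error away from its trivial maximum. The third makes ordinary estimation error negligible.

Thus squaring the number of episodes per demonstration is worth as much as doubling the number of demonstrations. The mass $\xi$ cannot be recovered at all.

For example, fix $\delta>0$ and $0<\epsilon<1/e$. Take $A=2$, $\xi=0$, $H=\lceil\log^2k\rceil$ and $K=\lceil k^{1+\delta}\rceil$. The number of demonstrations needed for error $\epsilon$ is then

$$n=(1+o(1))\,\frac{k}{e\,\epsilon\,\delta\log_2k}.$$

With so few demonstrations, the e-stop on $\hat{\mathcal S}$ can lose almost all the reward. This happens if every action at $s_0$ leads uniformly to one of $k-2$ states, each followed by a rewarding absorbing state.

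### 4.2 Patient e-stops

A trajectory **trips the e-stop with patience $d$** if some block of consecutive states, all outside $\hat{\mathcal S}$, contains $d$ distinct states. Patience $1$ is the ordinary e-stop on $\hat{\mathcal S}$. Below, $\tau$ is a fresh expert trajectory, and probabilities include the draw of $D$.

**Lemma 4.2.** *For every fixed set $C$,*

$$\Pr(\tau\subseteq C\text{ and }\tau\text{ trips patience }d)\le\frac{|C|}{e\,n\,d}.$$

So patience divides the missing-mass bound by $d$. It does not yet give a small MDP to learn in, since the set of states that can be reached without tripping may be arbitrarily large.

## 5 Growing the support from experience

We replace the patient e-stop by an ordinary one on a larger set. The following guarantee holds for each instance separately.

**Theorem 5.1.** *Let $k,d\ge1$, $\epsilon\in(0,1)$ and $\Lambda=\log(2(n+k)A^dH/\epsilon)$. Algorithm 1 below uses*

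$$O\big((n+k)\,A^d\cdot H^{16}\epsilon^{-5}\Lambda^7\big)$$

*episodes. For every MDP, every expert and every fixed set $C$ with $|C|\le k$, its output satisfies*

$$\mathbb E[J(\pi_e)-J(\hat\pi)]\le H\big(\Pr(\tau\not\subseteq C\text{ or }\tau\text{ trips patience }d)+\epsilon\big).$$

*By Lemma 4.2, this gives the bound $H\big(\xi+\frac{k}{end}+\epsilon\big)$ for a $(k,\xi)$-confined expert.*

Both the linear dependence on $n+k$ and the exact base $A$ are needed for Theorem 4.1. A bound with $k^2$ or $(2A)^d$ would lose the constant. A bound with $(kA)^d$ would lose the logarithmic gain at polynomial budgets. We have not optimized the other factors.

### 5.1 Probes

New states are found by *probes*. A probe starts at a state drawn from $\hat\rho$. It follows a uniformly random map $\sigma:\mathcal S\to\mathcal A$, so it repeats its action whenever it revisits a state. The next lemma concerns the dynamics $P$ without a time limit.

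**Lemma 5.2.** *Let $Y,X\subseteq\mathcal S$ be disjoint and let $\gamma\in(0,1)$. Let $\theta$ be the first time outside $Y$, and $U_t$ the set of states visited before time $t$. From any start state and for any policy $\pi$,*

$$\mathbb E_\pi\big[A^{-|U_\theta|}\gamma^\theta\,\mathbb I\{s_\theta\in X\}\big]\le\mathbb E_\sigma\big[\gamma^\theta\,\mathbb I\{s_\theta\in X\}\big].$$

*The right side averages over $\sigma$, and both integrands are $0$ when $\theta=\infty$.*

That is, a probe loses one factor of $A$ per distinct state, even against a policy that changes its action on every visit.

*Remark.* Fresh random actions would not suffice. Take a chain of $d$ states, in each of which one action advances with probability $q$ and otherwise stays put, while all other actions are fatal. A probe crosses the chain with probability $A^{-d}$. Fresh uniform actions cross it with probability $(q/(A-1+q))^d$.

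### 5.2 Running probes inside an e-stop MDP

The learner cannot jump to a probe's start state, and a probe may need more than $H$ steps. We therefore advance probes one step at a time, across episodes. A probe at $x$ posts the *request* $(x,\sigma(x))$. The learner *serves* it by reaching $x$, playing that action and reporting the next state.

Let $\mathrm{reach}_G(B)$ be the largest probability, over all policies, that a trajectory hits $B$ before leaving $G$.

**Lemma 5.3.** *Let $s_0\in G$, $|G|\le g$ and $N\ge\max\{3,gA\}$, and put*

$$\Delta=6H\sqrt{\log(HN)}\,(gA/N)^{1/3}.$$

*There are two procedures, each using $N$ episodes of the e-stop MDP on $G$.*

- *Serve takes at most $m$ requests at states of $G$ and answers some of them with fresh transitions. The set $B$ of states left with an unserved request satisfies $\mathbb E\,\mathrm{reach}_G(B)\le m/N+\Delta$.*
- *Optimize returns $\hat\pi$ with $\mathbb E J_G(\hat\pi)\ge\max_\pi J_G(\pi)-H\Delta$.*

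Probes are therefore lost only at states that every policy, including the expert, is unlikely to reach inside $G$. Set

$$\eta=\frac{\epsilon}{6H},\quad p=\frac{\eta^2}{12H^2A^{d-1}},\quad L=\Big\lceil H\log\frac1p\Big\rceil,\quad m=\Big\lceil\frac{\log(3^k/\eta)}p\Big\rceil,\quad g=H(n+m).$$

Let $N\ge gA$ be the least integer with $\Delta\le\eta/L$.

> **Algorithm 1: GrowingEStop**
>
> 1. Set $G_0\leftarrow\hat{\mathcal S}$.
> 2. For each phase $t=1,\dots,H-1$, set $G_t\leftarrow G_{t-1}$ and create $m$ independent probes. Then repeat $L$ times:
>    - Call Serve on $G_{t-1}$ with one request from each remaining probe of this phase.
>    - Discard the unserved probes, and move the others to their reported states.
>    - If a probe is now outside $G_{t-1}$, add its state to $G_t$ and discard it.
> 3. Return the output of Optimize on $G_{H-1}$.

Each probe adds at most one state, so $|G_t|\le g$. The maps $\sigma$ can be drawn lazily, so the algorithm never enumerates $\mathcal S$.

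## 6 Hard environments

In the hard instances, the first transition sends the agent to one of many combination locks of depth $d$. Each lock uses only $d$ of the expert's states, but takes about $A^d$ attempts to open without a demonstration.

**Theorem 6.1.** *Let $k\ge2$ and $1\le d\le H-2$, and suppose $b=\lfloor(k-2)/d\rfloor\le(1-\xi)(n+1)$. Then both $\mathrm{Gap}$ and $\mathrm{Reg}$ are at least*

$$\Big(1-\frac{d+1}H\Big)\Big(1-\frac{K/(n+1)+1}{A^d}\Big)\Big(\xi+\frac{b}{e(n+1)}\Big).$$

*This holds even if the expert is optimal, stationary and deterministic, the reward function is known, and the demonstrations include actions.*

These instances are deterministic after the first step. In the range of Theorem 4.1, further stochasticity, history-dependent experts and missing action labels therefore cost nothing to first order.

## 7 Variations and their trade-offs

**Demonstrations with actions.** Action labels do save a probe its first guess. This matters when $A$ is so large that $\log_A(K/n)$ stays bounded, and it lets us determine the trade-off in that regime too.

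**Theorem 7.1.** *Suppose the expert is stationary and deterministic and the demonstrations include actions. For $d\ge2$, a variant of Algorithm 1 satisfies Theorem 5.1 with $A^{d-1}$ in place of $A^d$.*

*Now fix a non-integer $x>1$ and let $A,H,k\to\infty$ with $K=\lceil nA^x\rceil$, $k\le(1-\xi)n\lceil x\rceil$ and $\max\{H,n/k,\log n\}\le A^{o(1)}$. In this setting the minimax gap and regret both equal*

$$(1+o(1))\Big(\xi+\frac{k}{e\,n\,\lceil x\rceil}\Big).$$

**Time-dependent support sets.** Replacing $s$ by $(s,t)$ extends Theorem 5.1 to the time-dependent sets of [1] and to time-dependent dynamics. The parameter $k$ then counts state-time pairs.

**Choosing the patience.** If the expert returns often to demonstrated states, its tripping probability can be far below $k/(end)$. Consider the fraction of demonstrations that trip the e-stop built from the other $n-1$. Its expectation is the tripping probability for $n-1$ demonstrations. This is at least the probability for $n$, because enlarging $\hat{\mathcal S}$ never causes a trip.

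## 8 Conclusions

Experience can replace demonstrations in building an e-stop. In the range of Theorem 4.1, $K$ episodes multiply the value of $n$ demonstrations by $\log_A(K/n)$, and growing the support with random stationary probes is optimal including the constant.

Our results are theoretical, and the polynomial overhead of Algorithm 1 is too large for direct use. We have not determined the sharp constant when $k>(1-\xi)n\lambda$, or for state-only demonstrations when $\lambda$ is bounded. Finally, the learner deliberately enters undemonstrated states, so the method suits e-stops that save samples rather than e-stops that enforce safety.

# Appendix

## A Proof of Lemma 4.2

On the event in question, $|(\tau\cap C)\setminus\hat{\mathcal S}|\ge d$. Since $\tau$ is independent of $D$,

$$\mathbb E|(\tau\cap C)\setminus\hat{\mathcal S}|=\sum_{s\in C}h(s)(1-h(s))^n\le\sum_{s\in C}h(s)e^{-nh(s)}\le\frac{|C|}{en}.$$

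Markov's inequality gives the claim. ∎

## B Proof of Lemma 5.2

For a fixed map $\sigma$, let $v_\sigma(s)$ be the expectation of $\gamma^\theta\mathbb I\{s_\theta\in X\}$ when following $\sigma$ from $s$. For $U\subseteq Y$, define

$$w_U(s)=\mathbb E_\sigma\Big[\max_{\sigma':\ \sigma'=\sigma\text{ outside }U}v_{\sigma'}(s)\Big].$$

Then $w_\emptyset$ is the right side of the lemma, and $w_U(s)=\mathbb I\{s\in X\}$ for $s\notin Y$.

Fix $\sigma$. Consider the discounted MDP in which actions are free on $U$ and dictated by $\sigma$ on $Y\setminus U$, and which stops outside $Y$ with payoff $\mathbb I\{s\in X\}$. A finite discounted MDP has a stationary deterministic policy that is optimal from all states, and its optimal value solves the Bellman equation [11, Ch. 6]. So the maximum defining $w_U$ is this optimal value. Averaging the Bellman inequality over $\sigma$ gives

$$w_U(s)\ge\gamma\sum_{s'}P(s'\mid s,a)\,w_U(s')\qquad\text{for all }s\in U,\ a\in\mathcal A.\tag{2}$$

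Next let $u\in Y\setminus U$. All values are nonnegative, so the maximum over the action at $u$ is at most the sum over that action. Since $\sigma(u)$ is uniform and independent of the rest of $\sigma$,

$$w_{U\cup\{u\}}\le A\,w_U.\tag{3}$$

Now run $\pi$ and put $Z_t=\gamma^tA^{-|U_t|}w_{U_t}(s_t)$ for $t\le\theta$. If $t<\theta$, then $U_{t+1}=U_t\cup\{s_t\}\subseteq Y$. Applying (3) if $s_t$ is new, and then (2), gives

$$Z_t\ge\gamma^tA^{-|U_{t+1}|}w_{U_{t+1}}(s_t)\ge\mathbb E[Z_{t+1}\mid s_0,a_0,\dots,s_t,a_t].$$

Thus $Z_{\min\{t,\theta\}}$ is a nonnegative supermartingale. By Fatou's lemma, $\mathbb E[Z_\theta\mathbb I\{\theta<\infty\}]\le Z_0$, which is the claim. ∎

## C Proof of Lemma 5.3

**The procedures.** We treat both at once. In Serve, the step reward is $r=0$, and $B_j$ is the set of states with an unserved request at the start of episode $j$. In Optimize, $r=R/H$ and $B_j=\emptyset$. Put

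$$z=\big\lceil(N/(gA))^{2/3}\big\rceil,\qquad\alpha=\sqrt{2\log(HN^3)/z}.$$

Keep a table $Q_t(s,a)$ for $0\le t<H$ and $s\in G$, initialized to $1$. Let $Q^j$ be the table at the start of episode $j$. Define $V^j_H=0$ and, for $t<H$,

$$V^j_t(s)=\begin{cases}0,&s\notin G,\\ 1,&s\in B_j,\\ \max_aQ^j_t(s,a),&\text{otherwise.}\end{cases}$$

In these three cases the learner respectively stops, serves one request and stops with payoff $1$, or plays a maximizing action and receives $r$. Let $W_j\in[0,1]$ be the episode's total payoff.

Each greedy step records the target $r+V^j_{t+1}(s_{t+1})\in[0,2]$ for its triple $(t,s,a)$. When a triple has collected a new batch of $z$ targets with mean $\bar y$, we set $Q_t(s,a)\leftarrow\min\{1,\bar y+\alpha\}$ at the end of that episode. Optimize returns a uniformly chosen one of its $N$ greedy policies, extended arbitrarily outside $G$.

**Optimism.** Let $V^{*j}_t\le1$ be the optimal expected payoff from time $t$ under the rules of episode $j$. It is nonincreasing in $j$, because $B_{j+1}\subseteq B_j$.

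For a given triple and batch index, the targets minus their conditional means are martingale differences, taken to be zero for visits that never occur. Each has conditional range of length at most $2$. By the Azuma–Hoeffding inequality, their mean is below $-\alpha$ with probability at most $e^{-z\alpha^2/2}=1/(HN^3)$. There are at most $HgAN\le HN^2$ choices of triple and index. So with probability at least $1-1/N$, no completed batch deviates in this way.

On that event, $V^j_t\ge V^{*j}_t$ for all $j$, by backward induction on $t$. Indeed, $Q^j_t(s,a)$ either equals $1$ or comes from a batch of episodes $i<j$. In the latter case,

$$\bar y+\alpha\ge\frac1z\sum_i\mathbb E_{s'\sim P(\cdot|s,a)}\big[r+V^i_{t+1}(s')\big]\ge\mathbb E_{s'\sim P(\cdot|s,a)}\big[r+V^{*j}_{t+1}(s')\big].$$

The last quantity is at most $1$, so truncation at $1$ preserves the inequality.

**Accounting.** Fix a triple and sum $Q^j_t(s,a)$ over its greedy visits. The first batch contributes at most $z$. Each later batch, complete or not, contributes at most the sum of the previous batch's targets, plus $\alpha$ per visit.

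Let $\Sigma_t$ be the sum of $V^j_t(s_t)$ over the episodes that reach time $t$. Summing the previous bound over $(s,a)$ and adding the episodes that stop at time $t$ gives

$$\Sigma_t\le gAz+N\alpha+(\text{total payoff received at time }t)+\Sigma_{t+1}.$$

As $\Sigma_H=0$, we get $\sum_jV^j_0(s_0)\le\sum_jW_j+H(gAz+N\alpha)$. Together with optimism, this yields

$$\frac1N\,\mathbb E\sum_j\big(V^{*j}_0(s_0)-W_j\big)\le H\Big(\frac{gAz}N+\alpha\Big)+\frac1N\le\Delta.\tag{4}$$

The last step uses $gAz/N\le2(gA/N)^{1/3}$ and $\alpha\le\sqrt{6\log(HN)}\,(gA/N)^{1/3}$.

For Optimize, (4) is the claim. For Serve, $\sum_jW_j\le m$, and the final set $B$ lies in every $B_j$. Hence $\mathrm{reach}_G(B)\le V^{*j}_0(s_0)$ for all $j$, and the claim follows from (4). ∎

## D Proof of Theorem 5.1

Let $\tau$ be an expert trajectory independent of $D$ and of the learner. We bound the probability that it leaves $G_{H-1}$.

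**Step 1: underweighted states.** Call $s$ *underweighted* if $0<\hat h(s)<\eta h(s)/2$. For $Z\sim\mathrm{Bin}(n,h)$ with $h>0$, we have $\mathbb E\frac1{Z+1}\le\frac1{(n+1)h}$. Therefore

$$\Pr\big(0<Z<\eta nh/2\big)\le\Pr\Big(\frac1{Z+1}>\frac1{\eta nh}\Big)\le\eta.$$

So $\tau$ visits an underweighted state with probability at most $\eta\sum_sh(s)\le\eta H$.

Let $\Gamma$ be the event that $\tau\subseteq C$, that $\tau$ does not trip patience $d$, and that $\tau$ visits no underweighted state. If $y\in\hat{\mathcal S}$ is not underweighted, then $\hat\rho(y)\ge\hat h(y)/H$ gives

$$\sum_{j<H}\Pr\nolimits_{\pi_e}(s_j=y)\le Hh(y)\le\frac{2H^2}{\eta}\hat\rho(y).\tag{5}$$

**Step 2: one probe.** Condition on $D$ in this step and the next. We may draw each probe's whole path $x_0,\dots,x_L$ in advance, and reveal $x_{\ell+1}$ when its request at $x_\ell$ is served. Given everything revealed before, $x_{\ell+1}$ has law $P(\cdot\mid x_\ell,\sigma(x_\ell))$, so this does not change the law of the algorithm. The paths are independent and identically distributed.

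A *pair* $(Y,X)$ will mean disjoint subsets of $C$ with $X\cap\hat{\mathcal S}=\emptyset$. A path *crosses* the pair if it starts in $Y$, leaves $Y$, and its first state outside $Y$ is in $X$. Put

$$f(Y,X)=\Pr(\Gamma\text{ holds and }\tau\text{ crosses }(Y,X)\mid D).$$

We claim that if $f(Y,X)>\eta$, then a probe's path crosses $(Y,X)$ with probability at least $p$.

In the notation of Lemma 5.2, define for $y\in Y$

$$q(y)=\sup_\pi\Pr\nolimits_\pi\big(\theta\le H,\ |U_\theta|\le d-1,\ s_\theta\in X\ \big|\ \text{start at }y\big).$$

Suppose $\Gamma$ holds and $\tau$ crosses the pair at time $t$. Since $s_0\in\hat{\mathcal S}$ and $s_t\notin\hat{\mathcal S}$, there is a last $j<t$ with $s_j\in\hat{\mathcal S}$. The block $s_{j+1},\dots,s_t$ has at most $d-1$ distinct states. Its last state lies outside $Y$ and so differs from the others. Hence $|\{s_j,\dots,s_{t-1}\}|\le d-1$.

Given its history to time $j$, the expert's continuation is a policy started at $s_j$. A union bound over $j$ and $s_j$, together with (5), gives

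$$f(Y,X)\le\frac{2H^2}\eta\sum_{y\in Y}\hat\rho(y)q(y).\tag{6}$$

Apply Lemma 5.2 with $\gamma=e^{-1/H}$. From each $y\in Y$,

$$\Pr\nolimits_\sigma(\theta\le L,\ s_\theta\in X)+e^{-L/H}\ \ge\ \mathbb E_\sigma\big[\gamma^\theta\mathbb I\{s_\theta\in X\}\big]\ \ge\ e^{-1}A^{1-d}q(y).\tag{7}$$

Weight (7) by $\hat\rho(y)$, sum over $y\in Y$, and use (6) and $e^{-L/H}\le p$. The crossing probability is at least

$$\frac{\eta^2}{2eH^2A^{d-1}}-p\ge p,$$

as claimed.

**Step 3: one phase.** There are at most $3^k$ pairs. Except with probability $3^ke^{-pm}\le\eta$, every pair with $f>\eta$ is crossed by one of the $m$ paths of phase $t$. This holds for all pairs at once, so it applies to a pair that depends on the paths.

Let $B^{(t)}$ be the union of the $L$ unserved sets of phase $t$, and put

$$Y_t=(C\cap G_{t-1})\setminus B^{(t)},\qquad X_t=C\setminus G_t.$$

No path of phase $t$ crosses $(Y_t,X_t)$. While a probe stays in $Y_t$, all its requests are served and it is not discarded. Its first state outside $Y_t$ is therefore revealed, and belongs to $G_t$. Consequently,

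$$\mathbb E f(Y_t,X_t)\le2\eta.\tag{8}$$

**Step 4: all phases.** Suppose $\Gamma$ holds and $\tau\not\subseteq G_{H-1}$. Let $t\ge1$ be the first index with $s_t\notin G_t$. Then $s_0,\dots,s_{t-1}\in G_{t-1}$. So either $\tau$ hits $B^{(t)}$ before leaving $G_{t-1}$, or it crosses $(Y_t,X_t)$.

For each $t$, Lemma 5.3 bounds the probability of the first alternative by $L(m/N+\Delta)\le2L\Delta\le2\eta$. Equation (8) bounds the second, on $\Gamma$, by $2\eta$. Summing over $t$ and using Step 1,

$$\Pr(\tau\not\subseteq G_{H-1})\le\Pr(\tau\not\subseteq C\text{ or }\tau\text{ trips patience }d)+5H\eta.$$

By (1) and the guarantee of Optimize,

$$\mathbb E[J(\pi_e)-J(\hat\pi)]\le H\big(\Pr(\tau\not\subseteq G_{H-1})+\Delta\big).$$

Since $5H\eta+\Delta\le6H\eta=\epsilon$, the error bound follows.

**Step 5: episodes.** We have $L=O(H\Lambda)$ and $gA=O((n+k)A^dH^5\epsilon^{-2}\Lambda)$. Hence

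$$N=O\big(gA\,(HL/\eta)^3\Lambda^{3/2}\big)=O\big((n+k)A^dH^{14}\epsilon^{-5}\Lambda^{11/2}\big).$$

The algorithm uses at most $HLN$ episodes, which is within the stated bound. ∎

## E Proof of Theorem 6.1

**Construction.** There are two absorbing states, *goal* and *fail*. The reward is $1$ for each step taken at the goal, and $0$ otherwise. The states of a *lock* are the words over $\mathcal A$ of length less than $d$, and each action appends a letter. The $d$-th letter leads to the goal if the resulting word equals the lock's code, and to fail otherwise. The codes are independent and uniform on $\mathcal A^d$.

Regardless of the action, $s_0$ leads to

- the empty word of each of $b$ main locks with probability $1/(n+1)$;
- the empty word of each of $b'$ extra locks with probability $\xi/b'$;
- the goal with the remaining probability.

The expert types the correct code in each lock and plays a fixed action elsewhere. It is optimal, stationary and deterministic. Let $C$ consist of $s_0$, the goal, and the correct paths of the main locks. Then $|C|=bd+2\le k$, and the expert leaves $C$ with probability $\xi$.

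**Analysis.** Fix a lock with entry probability $u$. Condition on the other codes and on demonstrations that never enter this lock. Such demonstrations have probability $(1-u)^n$, and given them the lock's code is still uniform.

Consider a modified environment in which this lock rejects every word. Run the learner there, and then run its output for one test episode that enters this lock. The words submitted to the lock form a list that is independent of the code and has expected length at most $Ku+1$.

With the same randomness, the true run agrees with the modified run until the code is first submitted. So the true test episode opens the lock with probability at most $(Ku+1)/A^d$.

Each failure loses $H-d-1$ reward, and the learner can never gain on the expert. This lock therefore contributes at least

$$(H-d-1)\,u\,(1-u)^n\Big(1-\frac{Ku+1}{A^d}\Big)$$

to the expected sub-optimality.

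We may assume the middle factor in the theorem is positive, since otherwise the claim is trivial. For a main lock, $(1-u)^n=(1+1/n)^{-n}\ge1/e$. As $b'\to\infty$, the total for the extra locks tends to $(H-d-1)\,\xi\,(1-A^{-d})$. The supremum over instances is at least the average over codes for every $b'$. Summing and dividing by $H$ proves the bound for $\mathrm{Gap}$.

The behavior in any one training episode is a policy chosen after fewer than $K$ episodes. The same bound thus applies to each training episode, and hence to $\mathrm{Reg}$. ∎

## F Proof of Theorem 4.1

**Upper bound.** Put $\epsilon=k/(n\lambda^2)$. Then $\epsilon\le1/\lambda$ and $\epsilon=o(k/(n\lambda))$. Eventually $\lambda\le H$, so condition 3 shows that $\lambda$, $H$, $1/\epsilon$ and $\log K$ are all at most $(K/n)^{o(1)}$.

We have $n+k\le2n\lambda$, and $\Lambda=O(\log K)$ for all $d\le\lambda$. So for such $d$, Algorithm 1 uses at most $nA^dF$ episodes, where $F=A^{o(\lambda)}\ge1$ does not depend on $d$. Choose

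$$d=\lfloor\lambda-\log_A(F/\epsilon)\rfloor=(1-o(1))\lambda.$$

The algorithm then uses at most $\epsilon K$ episodes, and Theorem 5.1 gives $\mathrm{Gap}\le\xi+k/(end)+\epsilon$. Playing $\hat\pi$ in the remaining episodes gives $\mathrm{Reg}\le\xi+k/(end)+2\epsilon$.

**Lower bound.** Apply Theorem 6.1 with $d=\lceil\lambda+\sqrt\lambda\rceil$. Condition 2 gives $b\le k/\lambda\le(1-\xi)n$, as required. Condition 1 gives $d=o(H)$ and $b\sim k/\lambda\to\infty$, so also $n\to\infty$. Finally,

$$\frac{K/(n+1)+1}{A^d}\le2^{1-\sqrt\lambda}\to0.$$

The lower bound is therefore $(1-o(1))\big(\xi+k/(en\lambda)\big)$. ∎

## G Proof of Theorem 7.1

Let each probe use $\sigma(y)=\pi_e(y)$ for $y\in\hat{\mathcal S}$, and independent uniform actions elsewhere. Only Step 2 of Appendix D needs a new argument.

Put $Y'=Y\setminus\hat{\mathcal S}$. Let $q'(s)$ be the supremum, over policies started at $s$, of the probability that the first state outside $Y'$ lies in $X$ and is reached within $H-1$ steps, after at most $d-2$ distinct states of $Y'$. For $y\in Y\cap\hat{\mathcal S}$, redefine

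$$q(y)=\sum_sP(s\mid y,\pi_e(y))\,q'(s).$$

Other $y\in Y$ have $\hat\rho(y)=0$ and play no role. The argument for (6) still applies, because $s_{j+1},\dots,s_{t-1}$ lie in $Y'$ and contain at most $d-2$ distinct states.

The probe's first step from $y$ has the same law as the expert's. Applying Lemma 5.2 to $(Y',X)$ after that step gives (7) with $A^{2-d}$ in place of $A^{1-d}$. We may therefore multiply $p$ by $A$. Since $d\ge2$, this replaces $A^d$ by $A^{d-1}$ in the bound on $gA$, and so in the episode count.

For the second claim, take $d=\lceil x\rceil$ and $\epsilon=k/(nH)$, so that $\epsilon\to0$ and $\epsilon=o(k/(nd))$. The algorithm uses $nA^{d-1+o(1)}$ episodes, which is eventually at most $\epsilon K$ because $x>d-1$. The upper bounds follow as in Appendix F. Since $x<d$, we have $K/(n+1)+1=o(A^d)$. Also $b\sim k/d$ and $b\le(1-\xi)n$, so Theorem 6.1 with the same $d$ gives the matching lower bound. ∎
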